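# A SHORT PROOF OF THE CONVERSION OF CONVERGENCE RATES BETWEEN STATISTICAL KERNEL LEARNING AND ILL-POSED INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guastavino and Benvenuto showed that upper rates for a hybrid learning estimator, in terms of the sample size $n$, yield upper rates for spectral regularization, in terms of the noise level $\delta$, and that lower rates pass in the opposite direction. We give a short, self-contained proof of both results. It rests on one identity: the deterministic error is the expectation of the statistical error multiplied by an explicit scalar weight. By the Cauchy–Schwarz inequality, the squared deterministic error is then at most $1+n\delta^2/\sigma^2$ times the mean squared error, where $\sigma^2$ is the noise variance. The two theorems follow by substitution. We also make explicit a rounding and a normalization that are implicit in the original statements.

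**Key words.** linear ill-posed problems, kernel learning, spectral regularization, conversion of rates

**AMS subject classifications.** 62G20, 65J20, 68Q32

## 1. Introduction.

Spectral methods recover the solution of a linear equation from two kinds of imperfect data. In inverse problems one observes a function within distance $\delta$ of the exact right-hand side and studies the error as $\delta\to0$ [9]. In kernel learning one observes $n$ noisy point values and studies the error as $n\to\infty$ [1, 3]. Several links between such models are known. Learning is formulated as an inverse problem in [7]. Donoho [8] relates the estimation of linear functionals to optimal recovery. Deterministic rates are lifted to stochastic noise in [10], and spectral methods are analyzed under both types of noise in [2, 14].

The work closest to ours is that of Guastavino and Benvenuto [12], preceded by the preprint [11]. Their main theorems [12, Theorems 3.3 and 3.4] convert rates in $n$ into rates in $\delta$ and back, without using a source condition. Their proof, the only one we know of, has three stages.

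1. The solution space is taken to be an $L^2$ space and the regularization is written as an integral operator. A pointwise expansion then bounds the mean squared error from below in terms of a Hilbert–Schmidt norm.
2. This bound yields two thresholds $\Delta(n,\lambda)$ and $N(\delta,\lambda)$, depending on the unknown solution, below which one error dominates the other.
3. Further lemmas give the asymptotics of the thresholds and show that they invert each other along suitable parameter choices.

We replace these stages by a single inequality, valid for every $n$, $\delta$, and regularization parameter. To obtain it, we reweight the samples so that their conditional mean becomes the perturbed datum. No integral representation, bias–variance decomposition, or threshold function is needed.

Combining a weight with the Cauchy–Schwarz inequality is a classical idea. With a likelihood ratio as the weight, it gives the Hammersley–Chapman–Robbins bound [5, 13] and the constrained risk inequality of Brown and Low [4]; see also [6]. Our weight is the first-order part of a Gaussian likelihood ratio, as in the Cramér–Rao argument. Our contribution is its use for the conversion problem, where the linearity of the estimator makes it exact without any Gaussian assumption.

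Section 2 fixes the setting. Section 3 states the results and compares them with the statements in [12]. Section 4 contains closing remarks, and section 5 contains the proofs.

## 2. Preliminaries.

We use the setting of [12]. Let $\nu$ be a probability measure on a standard Borel space $\mathcal X$, let $\mathcal H_1$ be a real separable Hilbert space, and put $\mathcal H_2=L^2(\mathcal X,\nu)$. The forward operator $A:\mathcal H_1\to\mathcal H_2$ is nonzero and has uniformly bounded point evaluations. Thus there is a bounded measurable map $x\mapsto\phi_x\in\mathcal H_1$ such that

$$(Af)(x)=\langle f,\phi_x\rangle,\qquad A^*g=\int_{\mathcal X}g(x)\phi_x\,d\nu(x). \tag{2.1}$$

The sought solution is $f^\dagger$, and $y=Af^\dagger$.

We write $u\lesssim v$, $u\gtrsim v$, and $u\asymp v$ for $u\in O(v)$, $u\in\Omega(v)$, and $u\in\Theta(v)$. These relations are required for all sufficiently large $n$ or all sufficiently small $\delta$.

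**2.1. Regularization functions.** A regularization function is a family $s_\lambda$, $\lambda>0$, of functions on the spectrum of $A^*A$ such that

$$|ts_\lambda(t)|\le D,\qquad |\lambda s_\lambda(t)|\le E,\qquad t^a|1-ts_\lambda(t)|\le C_a\lambda^a\quad(0\le a\le q) \tag{2.2}$$

for some positive constants $D,E,q,C_a$. The cases of the conversion theorems are distinguished by

$$\varepsilon(\lambda):=\frac{\|s_\lambda(A^*A)A^*y-f^\dagger\|}{\|s_\lambda(A^*A)A^*\|_{HS}}.$$

Our proof uses only that *$\varepsilon(\lambda)$ stays bounded as $\lambda\to0$*. This follows from (2.2): the numerator is at most $C_0\|f^\dagger\|$, and with $\mu=\|A^*A\|$ the denominator is at least $\sqrt\mu\,|s_\lambda(\mu)|$, which tends to $\mu^{-1/2}$.

**2.2. Deterministic noise.** For data $y^\delta\in\mathcal H_2$ with $\|y^\delta-y\|\le\delta$, put

$$f_\delta^\lambda:=s_\lambda(A^*A)A^*y^\delta,\qquad \mathcal E(\delta,\lambda):=\sup_{\|y^\delta-y\|\le\delta}\|f_\delta^\lambda-f^\dagger\|^2 .$$

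An upper bound for $\mathcal E$ applies to all admissible data, and a lower bound for any one family of data applies to $\mathcal E$. Nothing is lost, therefore, by stating both theorems for $\mathcal E$.

**2.3. Stochastic noise.** Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X_i\sim\nu$ and

$$\mathbb E(Y_i\mid X_i)=y(X_i),\qquad \operatorname{Var}(Y_i\mid X_i)=\sigma^2>0. \tag{2.3}$$

The hybrid estimator of [12], which goes back to [15], and its mean squared error are

$$\hat f_n^\lambda:=s_\lambda(A^*A)\,\frac1n\sum_{i=1}^nY_i\phi_{X_i},\qquad \mathcal R(n,\lambda):=\mathbb E\|\hat f_n^\lambda-f^\dagger\|^2 .$$

## 3. Relation between the convergence rates.

**3.1. An inequality between the two errors.** Both conversions come from the following estimate.

**PROPOSITION 3.1.** *For all $n\ge1$, $\delta>0$, and $\lambda>0$,*

$$\mathcal E(\delta,\lambda)\le\Big(1+\frac{n\delta^2}{\sigma^2}\Big)\,\mathcal R(n,\lambda). \tag{3.1}$$

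Rates can thus be transferred along any pairing of $n$ and $\delta$ that keeps $n\delta^2$ bounded.

**3.2. Upper and lower rates.** The pairings used in [12] are described by two auxiliary functions.

**NOTATION 3.2.** A *rate function* is a continuous increasing map $(0,\infty)\to(0,\infty)$ that tends to $0$ at $0$. The letters $c$ and $d$ denote continuous maps $(0,\infty)\to(0,\infty)$, respectively strictly increasing and strictly decreasing, such that

$$c(n^{-1})\asymp\frac1{n\,\varepsilon(\lambda_n)},\qquad d(\delta)\asymp\frac1{\delta\,\varepsilon(\lambda_\delta)}. \tag{3.2}$$

As in [12], they are assumed to exist in the cases where they appear. If both conditions in (3.3) below hold, we take $c(z)=\sqrt z$, so that the two lines agree. If both conditions in (3.5) hold, we take $d(z)=z^{-2}$ for the same reason.

**THEOREM 3.3** (cf. [12, Theorem 3.3]). *Let $\alpha,\tau$ be rate functions. Suppose that $\lambda_n\in\Theta(\tau(n^{-1}))$ and $\mathcal R(n,\lambda_n)\in O(\alpha(n^{-1}))$. Define*

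$$\kappa(\delta):=\begin{cases}\delta^2&\text{if }\varepsilon(\lambda_n)\in O(n^{-1/2}),\\ c^{-1}(\delta)&\text{if }\varepsilon(\lambda_n)\in\Omega(n^{-1/2}),\end{cases} \tag{3.3}$$

*and put $n(\delta):=\lceil1/\kappa(\delta)\rceil$ and $\lambda_\delta:=\lambda_{n(\delta)}$. Then, with $d$ normalized by a suitable constant factor,*

$$\mathcal E(\delta,\lambda_\delta)\in O\big(\alpha(k(\delta))\big),\qquad k(\delta)=\begin{cases}\delta^2&\text{if }\varepsilon(\lambda_\delta)\in O(\delta),\\ 1/d(\delta)&\text{if }\varepsilon(\lambda_\delta)\in\Omega(\delta).\end{cases} \tag{3.4}$$

*The parameter satisfies $\lambda_\delta\in\Theta(\tau(1/n(\delta)))$. This class equals $\Theta(\tau(\kappa(\delta)))$ whenever $\lambda_n\in O(\lambda_{n+1})$.*

**THEOREM 3.4** (cf. [12, Theorem 3.4]). *Let $\alpha,\varphi$ be rate functions. Suppose that $\lambda_\delta\in\Theta(\varphi(\delta))$ and $\mathcal E(\delta,\lambda_\delta)\in\Omega(\alpha(\delta))$. Define*

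$$\delta_n:=\begin{cases}n^{-1/2}&\text{if }\varepsilon(\lambda_\delta)\in O(\delta),\\ d^{-1}(n)&\text{if }\varepsilon(\lambda_\delta)\in\Omega(\delta),\end{cases} \tag{3.5}$$

*and put $\lambda_n:=\lambda_{\delta_n}$. Then $\lambda_n\in\Theta(\varphi(\delta_n))$ and, with $c$ normalized by a suitable constant factor,*

$$\mathcal R(n,\lambda_n)\in\Omega\big(\alpha(k(n^{-1}))\big),\qquad k(n^{-1})=\begin{cases}n^{-1/2}&\text{if }\varepsilon(\lambda_n)\in O(n^{-1/2}),\\ c(n^{-1})&\text{if }\varepsilon(\lambda_n)\in\Omega(n^{-1/2}).\end{cases} \tag{3.6}$$

If the parameter choices of [12] are not required, the case distinctions disappear.

**COROLLARY 3.5.** *Let $\alpha$ be a rate function.*

1. *If $\mathcal R(n,\lambda_n)\in O(\alpha(n^{-1}))$, then $\lambda_\delta:=\lambda_{\lceil\delta^{-2}\rceil}$ gives $\mathcal E(\delta,\lambda_\delta)\in O(\alpha(\delta^2))$.*
2. *If $\mathcal E(\delta,\lambda_\delta)\in\Omega(\alpha(\delta))$, then $\lambda_n:=\lambda_\delta|_{\delta=n^{-1/2}}$ gives $\mathcal R(n,\lambda_n)\in\Omega(\alpha(n^{-1/2}))$.*

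These bounds can be strictly stronger. Suppose that $\alpha(z)=z^a$, $\lambda_n\asymp n^{-p}$, and $\varepsilon(\lambda)\asymp\lambda^\gamma$ with $p\gamma<1/2$. Theorem 3.3 gives the rate $\delta^{a/(1-p\gamma)}$ of [12, Corollary 3.5], while the corollary above gives $\delta^{2a}$.

**3.3. Comparison with the original statements.** Our wording differs from that of [12] in three places.

* *A misprint.* Formula (3.12) of [12] has $d^{-1}(n^{-1})$ in place of $d^{-1}(n)$. Since $d$ decreases, the former cannot tend to zero. The latter is the expression that agrees with [12, Corollary 3.6].
* *Rounding.* The proof in [12] also defines $\lambda_\delta$ through an integer sample size, but the statement omits the rounding and reads $\lambda_\delta\in\Theta(\tau(\kappa(\delta)))$. Theorem 3.3 gives this form whenever $\lambda_n/\lambda_{n+1}$ is bounded. Otherwise that form can be false (Example 5.1).
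* *Normalization.* Relation (3.2) fixes $c$ and $d$ only up to constants, yet they appear inside $\alpha$. A representative must therefore be chosen. The statements cannot hold for all representatives and all rate functions (Example 5.2).

The last two points have no effect if the rate functions satisfy $g(2z)\lesssim g(z)$ as $z\to0$, as powers and logarithmic rates do. In that case we obtain the formulas of [12] without rounding and for every choice of $c$ and $d$. We do not assume this condition.

## 4. Conclusion.

The conversion theorems of [12] follow from one weighted expectation. That identity uses only the first two conditional moments of the samples and the fact that $s_\lambda(A^*A)$ is a bounded linear operator independent of them. In particular, (3.1) holds for nonspectral methods of the same form. The quantity $\varepsilon(\lambda)$ describes the particular pairing of $n$ and $\delta$ chosen in [12], but it plays no part in comparing the two errors.

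## 5. Proofs.

Sections 5.1 and 5.2 contain the whole proof. Section 5.3 only supports the remarks of section 3.3.

**5.1. Proof of Proposition 3.1.** Fix $y^\delta=y+\xi$ with $\|\xi\|\le\delta$. Put $\eta_i:=Y_i-y(X_i)$ and

$$W:=1+\frac1{\sigma^2}\sum_{j=1}^n\eta_j\,\xi(X_j).$$

Given $\mathbf x=(X_1,\dots,X_n)$, the $\eta_j$ are independent with mean $0$ and variance $\sigma^2$. Hence

$$\mathbb E(W\mid\mathbf x)=1,\qquad \mathbb E(WY_i\mid\mathbf x)=y(X_i)+\xi(X_i),\qquad \mathbb E(W^2\mid\mathbf x)=1+\frac1{\sigma^2}\sum_{j=1}^n\xi(X_j)^2 .$$

The third identity gives $\mathbb EW^2\le1+n\delta^2/\sigma^2$. Since $Y_i$ is square integrable and $\phi$ is bounded, $WY_i\phi_{X_i}$ is integrable. The second identity and (2.1) give $\mathbb E(WY_i\phi_{X_i})=A^*y^\delta$. Averaging over $i$, applying $s_\lambda(A^*A)$, and using $\mathbb EW=1$, we obtain

$$f_\delta^\lambda-f^\dagger=\mathbb E\big[\,W\,(\hat f_n^\lambda-f^\dagger)\,\big]. \tag{5.1}$$

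By the Cauchy–Schwarz inequality, $\|f_\delta^\lambda-f^\dagger\|^2\le\mathbb EW^2\cdot\mathcal R(n,\lambda)$. This proves (3.1). ∎

**5.2. Proofs of Theorems 3.3 and 3.4 and Corollary 3.5.**

*Proof of Theorem 3.3.* In the first case of (3.3), put $c(z)=\sqrt z$. In both cases we then have $\kappa=c^{-1}$ and, with $1/0=\infty$,

$$c(n^{-1})\asymp\min\{n^{-1/2},\,(n\varepsilon(\lambda_n))^{-1}\}. \tag{5.2}$$

In particular, $\kappa(\delta)$ is defined for small $\delta$ and tends to $0$. For $n=n(\delta)$ we have

$$\tfrac1n\le\kappa(\delta)<\tfrac1{n-1},\qquad\text{that is,}\qquad c\big(\tfrac1n\big)\le\delta<c\big(\tfrac1{n-1}\big). \tag{5.3}$$

The upper bound on $\delta$ and (5.2) give $n\delta^2\lesssim1$. By (3.1),

$$\mathcal E(\delta,\lambda_\delta)\lesssim\mathcal R(n,\lambda_n)\lesssim\alpha(n^{-1})\le\alpha(\kappa(\delta)).$$

To obtain (3.4), it remains to check that $\kappa\le k$ for small $\delta$.

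* Suppose that $\varepsilon(\lambda_\delta)\gtrsim\delta$. The lower bound on $\delta$ in (5.3) and (5.2) give $\kappa(\delta)\le2/n\lesssim\max\{\delta^2,\delta\varepsilon(\lambda_\delta)\}\asymp1/d(\delta)$. Multiplying $d$ by a small constant yields $\kappa\le1/d$.
* Suppose that $\varepsilon(\lambda_\delta)\lesssim\delta$. At $\delta=c(1/m)$ we have $n(\delta)=m$, so $\varepsilon(\lambda_m)\lesssim c(1/m)\lesssim m^{-1/2}$. Thus the first case of (3.3) holds, and $\kappa(\delta)=\delta^2$.

Finally, $\lambda_\delta=\lambda_n\asymp\tau(1/n)$. If $\lambda_{n-1}\lesssim\lambda_n$, then (5.3) gives $\lambda_n\lesssim\tau(\kappa(\delta))\lesssim\lambda_{n-1}\lesssim\lambda_n$. ∎

*Proof of Theorem 3.4.* In the first case of (3.5), put $d(z)=z^{-2}$. In both cases we then have $\delta_n=d^{-1}(n)$ and

$$1/d(\delta)\asymp\max\{\delta^2,\,\delta\varepsilon(\lambda_\delta)\}. \tag{5.4}$$

Since $\varepsilon$ is bounded near $0$, we have $d(\delta)\to\infty$ as $\delta\to0$. So $\delta_n$ is defined for large $n$ and tends to $0$, and $\lambda_n\asymp\varphi(\delta_n)$. Putting $\delta=\delta_n$ in (5.4) and solving for $\delta_n$ gives

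$$\delta_n\asymp\min\{n^{-1/2},\,(n\varepsilon(\lambda_n))^{-1}\}. \tag{5.5}$$

Thus $n\delta_n^2\lesssim1$. By (3.1),

$$\mathcal R(n,\lambda_n)\gtrsim\mathcal E(\delta_n,\lambda_{\delta_n})\gtrsim\alpha(\delta_n).$$

To obtain (3.6), it remains to check that $\delta_n\ge k(n^{-1})$ for large $n$.

* Suppose that $\varepsilon(\lambda_n)\gtrsim n^{-1/2}$. Then (5.5) gives $\delta_n\asymp c(n^{-1})$. Multiplying $c$ by a small constant yields $\delta_n\ge c(n^{-1})$.
* Suppose that $\varepsilon(\lambda_n)\lesssim n^{-1/2}$. Then (5.5) gives $\delta_n\asymp n^{-1/2}$. For $\delta_{n+1}<\delta\le\delta_n$, it follows that $\delta\varepsilon(\lambda_\delta)\lesssim1/d(\delta)\le1/n\lesssim\delta^2$. Thus the first case of (3.5) holds, and $\delta_n=n^{-1/2}$. ∎

*Proof of Corollary 3.5.* For the first claim, apply (3.1) with $n=\lceil\delta^{-2}\rceil$, noting that $n^{-1}\le\delta^2$ and $n\delta^2\le2$ when $\delta\le1$. For the second, apply (3.1) with $\delta=n^{-1/2}$. ∎

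**5.3. Examples on rounding and normalization.** Let $\mathcal X$ be a single point, $\mathcal H_1=\mathcal H_2=\mathbb R$, and $A=f^\dagger=\sigma=1$. At any $\lambda$ where $s_\lambda(1)$ has the Tikhonov value $1/(1+\lambda)$,

$$\mathcal E(\delta,\lambda)=\frac{(\lambda+\delta)^2}{(1+\lambda)^2},\qquad\mathcal R(n,\lambda)=\frac{\lambda^2+n^{-1}}{(1+\lambda)^2},\qquad\varepsilon(\lambda)=\lambda. \tag{5.6}$$

In particular, (3.1) is an equality for $\lambda=1/(n\delta)$, so its constant cannot be improved.

Fix a rate function $\tau$ with

$$\tau(1/n)=\frac{1+1/n}{j!}\qquad\text{for }(j!)^4\le n<((j+1)!)^4,\quad j\ge1. \tag{5.7}$$

Then $\tau(z)\gtrsim z^{1/4}$, and $\tau(2z)/\tau(z)$ is unbounded as $z\to0$.

**EXAMPLE 5.1** (rounding). Let $S=\{1/j!:j\ge1\}$. Put $s_\lambda(1)=1$ for $\lambda\in S$ and $s_\lambda(1)=1/(1+\lambda)$ otherwise. This satisfies (2.2) with $q=1$. Let $\lambda_n=1/j!$ on the $j$th range in (5.7). Then $\mathcal R(n,\lambda_n)=1/n$ and $\varepsilon(\lambda_n)=0$, so Theorem 3.3 applies with $\alpha(z)=z$ and $\kappa(\delta)=\delta^2$.

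Consider any rule $\lambda_\delta\asymp\tau(\delta^2)$, and the noise levels at which $\tau(\delta^2)=\sqrt j/j!$. For large $j$ we have $1/j!<\lambda_\delta<1/(j-1)!$, so (5.6) applies and $\mathcal E(\delta,\lambda_\delta)\gtrsim\lambda_\delta^2$. Since $\lambda_\delta\gtrsim\delta^{1/2}$, both $\delta^2$ and $\delta\varepsilon(\lambda_\delta)$ are $o(\lambda_\delta^2)$ along these levels. Hence no rule in $\Theta(\tau(\delta^2))$ satisfies (3.4) with either expression for $k$.

**EXAMPLE 5.2** (normalization). Use Tikhonov regularization with $\varphi=\tau$, $\lambda_\delta=\tau(\delta)$, and $\alpha=\tau^2$. By (5.6), Theorem 3.4 applies with $d(\delta)=1/(\delta\tau(\delta))$. Since $n^{-1}=\delta_n\tau(\delta_n)\lesssim\tau(\delta_n)^2$, every rule $\lambda_n\asymp\tau(\delta_n)$ satisfies $\varepsilon(\lambda_n)\gtrsim n^{-1/2}$ and $\mathcal R(n,\lambda_n)\asymp\tau(\delta_n)^2$.

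The function $c(z)=4d^{-1}(1/z)$ satisfies (3.2), and $\alpha(c(n^{-1}))=\tau(4\delta_n)^2$. From $d(2\delta)\le d(\delta)/2$ we get $\delta_n\le2\delta_{n+1}$, so every small $z$ lies in some interval $[\delta_n,2\delta_n]$. For that $n$,

$$\frac{\tau(4\delta_n)}{\tau(\delta_n)}\ge\frac{\tau(2z)}{\tau(z)}.$$

The right-hand side is unbounded, so (3.6) fails for this choice of $c$, although it holds for $c/4$.
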